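# A TRADE-OFF BETWEEN INERTIA AND COMPLEXITY IN FARTHEST-CANDIDATE METHODS FOR COMMON MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider common variational inclusions given by $N$ subdifferentials in an infinite-dimensional Hilbert space. The methods studied evaluate all resolvents at a point $v$, with a fixed common stepsize, and keep only the result farthest from a second point $u$. Suppose that a solution lies within distance $R$ of the starting point and that the inertial displacement $\|u-v\|$ never exceeds $\rho\le R$. If $N$ is at least a constant multiple of $\log(R/\varepsilon)$, we prove that every such method, even a randomized one, needs $\Omega\big(R^2/(\varepsilon(\varepsilon+\rho))\big)$ rounds in the worst case to reach residual $\varepsilon$. A deterministic multi-step inertial algorithm attains this bound up to a factor $O\big(N^2\sqrt{\log(R/\varepsilon)}\big)$.

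**Keywords.** Acceleration; Common variational inclusion; Farthest candidate; Inertial algorithm; Oracle complexity.

## 1. Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space. Given proper, convex and lower semicontinuous functions $g_1,\dots,g_N$ on $H$, we study the problem

$$\text{find } u^*\in H\quad\text{such that}\quad 0\in\partial g_i(u^*),\quad i=1,\dots,N. \tag{1.1}$$

This is the case $F_i=0$, $A_i=\partial g_i$ of the common variational inclusion $0\in F_i(u^*)+A_i(u^*)$, which has been applied to image restoration [11]. We write

$$z^i(v)=(I+\partial g_i)^{-1}v,\qquad G_i(v)=v-z^i(v),\qquad \operatorname{res}(v)=\max_i\|G_i(v)\|.$$

Many parallel methods compute one candidate for each operator and discard all but the farthest one. In the hybrid method of Hieu [2], the candidates are computed at the current iterate, and their distances are measured from that same point. Li, Dong and Gibali [4] introduced the parallel multi-step inertial contracting algorithm (PMiCA). For (1.1), with unit stepsizes and $\delta\in(0,2)$, it simplifies to

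$$\begin{cases}
v_n=u_n+\sum_{k=0}^{s}\theta_{k,n}(u_{n-k}-u_{n-k-1}),\\
i_n\in\arg\max_i\|v_n-\delta G_i(v_n)-u_n\|,\\
C_n=\{t:\langle G_{i_n}(v_n),\,z^{i_n}(v_n)-t\rangle\ge0\},\\
Q_n=\{t:\langle u_0-u_n,u_n-t\rangle\ge0\},\\
u_{n+1}=P_{C_n\cap Q_n}u_0 .
\end{cases}\tag{1.2}$$

They proved strong convergence for arbitrary bounded coefficients $\theta_{k,n}$, without a rate.

In (1.2), the candidates are computed at $v_n$ but compared from $u_n$. Inertia therefore influences which operator the method gets to see. We ask how much can be gained from this if the selection rule is kept and every other line of (1.2) may be replaced.

Let $R$ bound the distance from the starting point to a solution, and put $\kappa=R/\varepsilon\ge3$. Let $T_N(R,\varepsilon,\rho)$ be the number of selection rounds needed to reach residual $\varepsilon$ when the two points are at most $\rho$ apart (Definition 3.1). For $N\ge3$ and $\rho\ge0$, we prove

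$$\left\lfloor c\,\kappa\min\Big\{2^{N/28},\,1+\frac{R}{\varepsilon+\rho}\Big\}\right\rfloor\ \le\ T_N(R,\varepsilon,\rho)\ \le\ C N^2\sqrt{\ln\kappa}\;\kappa\Big(1+\frac{R}{\varepsilon+\rho}\Big), \tag{1.3}$$

where $c,C>0$ are absolute constants. For $N=\lceil28\log_2(1+\kappa)\rceil$, this determines the complexity for every $\rho$ up to logarithmic factors. In that case, displacements of order $\varepsilon$ save at most a constant factor over the unaccelerated bound $\kappa^2$. The accelerated order $\kappa$ requires displacements comparable to $R$.

The closest lower bounds that we know concern other settings. The construction of Nemirovski and Yudin [6] gives order $\kappa^2$, but it uses about $\kappa^2$ half-spaces. Woodworth and Srebro [10] obtained tight bounds for finite sums when the method chooses the component. Pang [8] gave lower bounds for Haugazeau's iteration itself.

On the positive side, if all $N$ candidates are kept, Nesterov's method [7] on the averaged Moreau envelopes needs $O(\sqrt N\kappa)$ steps. Lin and Zhang [5] showed that acceleration is also possible for a maximum of smooth functions when only the piece of largest *value* is seen. We know of no earlier bound in terms of $\rho$.

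Our lower bound uses Nesterov's chain [7] and the insensitive zones and random rotation of [10]. Its main additional ingredient is a multiscale family of functions in which every gradient that would reveal too much lies almost on the segment between two harmless gradients. Our algorithm combines Nesterov's momentum with cutting planes, as in [3, 5]. It keeps several objectives under control at once, as accelerated multiobjective methods do [9].

Section 2 describes the model and collects standard facts. Section 3 proves (1.3). Section 4 applies it to (1.2) and to displacements of intermediate size, and Section 5 concludes.

## 2. Preliminaries

We write $s_+=\max\{s,0\}$, and $P_K$ for the metric projection onto $K$. A function is called *$M$-smooth* if its gradient is $M$-Lipschitz.

**Definition 2.1.** A *round* with query $(v,u)\in H\times H$ returns an index

$$i\in\arg\max_j\|z^j(v)-u\|=\arg\max_j\|G_j(v)+u-v\|,$$

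together with $z^i(v)$ and $g_i(z^i(v))$. A *$\rho$-method* uses only queries with $\|u-v\|\le\rho$. Its queries and its output are arbitrary measurable functions of the earlier answers and of a random seed.

No restriction is placed on memory or on computation between rounds. A common fixed stepsize other than $1$ can be absorbed into the functions $g_i$.

**Lemma 2.2.** ([1, Proposition 12.30 and Theorem 18.15], [7, Theorem 2.1.5]) *For a proper, convex and lower semicontinuous $g$, the Moreau envelope $f(v)=\min_z\{g(z)+\frac12\|v-z\|^2\}$ is convex and $1$-smooth. It has the same minimizers as $g$, and $\nabla f=I-(I+\partial g)^{-1}$. Conversely, every convex $1$-smooth function is such an envelope. Moreover,*

$$0\le f(y)-f(v)-\langle\nabla f(v),y-v\rangle\le\tfrac12\|y-v\|^2, \tag{2.1}$$

*and, if $f(u^*)=\min f=0$,*

$$\tfrac12\|\nabla f(v)\|^2\le f(v)\le\langle\nabla f(v),v-u^*\rangle-\tfrac12\|\nabla f(v)\|^2. \tag{2.2}$$

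Define the convex nondecreasing function

$$\chi(s)=\begin{cases}0,&s\le0,\\ s^2/2,&0\le s\le1,\\ s-1/2,&s\ge1.\end{cases}$$

For a nonempty closed convex set $K$, the function $\chi(\operatorname{dist}(\cdot,K))$ is the Moreau envelope of $\operatorname{dist}(\cdot,K)$. Its gradient at $x$ is a nonnegative multiple of $x-P_Kx$, of norm at most $1$.

**Lemma 2.3.** *Let $\varphi\ge0$ be a convex function with Lipschitz gradient on a Euclidean space, and let $E'$ be a subspace. The marginal function $\varphi^{E'}(\xi')=\inf\{\varphi(\xi):P_{E'}\xi=\xi'\}$ is convex and continuously differentiable on $E'$. If $\nabla\varphi(\xi)\in E'$, then the value and gradient of $\varphi$ at $\xi$ equal those of $\varphi^{E'}$ at $P_{E'}\xi$.*

*Proof.* The marginal function is finite and convex. Its conjugate is the restriction of the strongly convex function $\varphi^*$ to $E'$, which gives smoothness. If $\nabla\varphi(\xi)\in E'$, then $\xi$ attains the infimum. Hence the nonnegative function $\varphi-\varphi^{E'}\circ P_{E'}$ vanishes at $\xi$, and so does its gradient. □

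## 3. Main Results

We take the origin as the starting point and assume the following.

**(C1)** Each $g_i$ is proper, convex and lower semicontinuous.

**(C2)** Problem (1.1) has a solution $u^*$ with $\|u^*\|\le R$.

**(C3)** The numbers $N,R,\varepsilon,\rho$ are known, and $\kappa=R/\varepsilon\ge3$.

**Definition 3.1.** $T_N(R,\varepsilon,\rho)$ is the least $Q$ for which some $\rho$-method, using at most $Q$ rounds, outputs a point $v$ with $\operatorname{res}(v)\le\varepsilon$ with probability at least $1/2$. This is required for every problem satisfying (C1)–(C2) and every way of breaking ties.

One can always query $(u,u)$ and replace $u$ by the returned point. By (2.2), this decreases $\|u-u^*\|^2$ by at least $\operatorname{res}(u)^2$. Thus

$$T_N(R,\varepsilon,\rho)\le\kappa^2+1. \tag{3.1}$$

### The upper bound

Put $\lambda=\sqrt{\ln\kappa}$ and suppose for now that $2\varepsilon\lambda\le\rho\le R$. Set

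$$\tau=\frac{\varepsilon\lambda}{\rho}\le\frac12,\qquad \sigma=\frac{\tau}{1-\tau},\qquad \underline\alpha=\frac{\rho^2}{16NR^2},\qquad \overline\alpha=\frac1{5N\tau^2}.$$

For a point $v$, let $S_j(v)=\{p:\|z^j(v)-p\|\le\|v-p\|\}$. This set is a half-space or all of $H$, and it contains $u^*$ by (2.2). A round with query $(v,p)$ either finds a set $S_j(v)$ that misses $p$ or certifies that $p$ belongs to all of them.

---

**Algorithm 1**

**Step 0.** Set $\bar u=0$.

**Step 1.** Start a cycle: set $y=u=\bar u$ and $\alpha_j=\underline\alpha$ for all $j$.

**Step 2.** Put $v=(1-\tau)y+\tau u$ and query $(v,v)$, obtaining $i$. If $\|G_i(v)\|\le\varepsilon$, output $v$ and stop. Otherwise set $\gamma=\sigma\alpha_i$ and $J=\{i\}$.

**Step 3.** Let $p$ be the projection of $u-\gamma G_i(v)$ onto $\bigcap_{j\in J}S_j(v)$.

- If $\|p-\bar u\|>\rho/2$, set $\bar u\leftarrow(\bar u+p)/2$ and go to Step 1.
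- Otherwise query $(v,p)$, obtaining $j$. If $p\notin S_j(v)$, add $j$ to $J$ and repeat Step 3.

**Step 4.** Set $y\leftarrow(1-\tau)y+\tau p$ and $u\leftarrow p$. If $\alpha_i<\overline\alpha$, set $\alpha_i\leftarrow\alpha_i+\gamma/2$. Go to Step 2.

---

During a cycle, both points of every query lie within $\rho/2$ of $\bar u$. Hence Algorithm 1 is a $\rho$-method. A *pass*, which runs from one execution of Step 2 to the next, uses at most $N+1$ rounds.

Let $f_j$ be the Moreau envelope of $g_j$, shifted so that $\min f_j=0$, and put

$$\Phi=\tfrac12\|u-u^*\|^2+\sum_j\alpha_jf_j(y).$$

**Lemma 3.2.** *Every point $p$ computed in Step 3 satisfies $\frac12\|p-u^*\|^2\le\Phi$. Step 4 does not increase $\Phi$. If Step 4 leaves the weights unchanged, it decreases $\Phi$ by at least $\Delta=\varepsilon^2/(10N\tau)$.*

*Proof.* Write $G_j=G_j(v)$, $e=p-u$ and $y^+=(1-\tau)y+\tau p=v+\tau e$. Put

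$$\ell_j=\langle G_j,p-v\rangle+\tfrac12\|G_j\|^2,$$

so that $p\in S_j(v)$ if and only if $\ell_j\le0$.

We have $y^+-y=\sigma(p-v)-\sigma\tau e$. By (2.1), Young's inequality and the identity $\tau^2(1+\sigma)=\sigma\tau$,

$$f_j(y^+)\le f_j(y)+\langle G_j,y^+-y\rangle+\frac{\tau^2}2\|e\|^2\le f_j(y)+\sigma\ell_j+\frac{\sigma\tau}2\|e\|^2. \tag{3.2}$$

The projection inequality gives $\langle e,p-u^*\rangle\le\gamma\langle G_i,u^*-p\rangle$. Together with (2.2), this yields

$$\tfrac12\|p-u^*\|^2\le\tfrac12\|u-u^*\|^2-\tfrac12\|e\|^2-\gamma\ell_i-\gamma f_i(v). \tag{3.3}$$

Since $\sigma\le2\tau\le1$, the weights never exceed $\frac32\overline\alpha$. Consequently,

$$\sigma\tau\sum_j\alpha_j\le\frac35,\qquad \gamma\tau^2\le\frac3{10}.$$

Add $\alpha_i$ times (3.2), with $j=i$, to (3.3). The terms in $\ell_i$ cancel, and the first claim follows because all $f_j$ are nonnegative.

When Step 4 is reached, $\ell_j\le0$ for all $j$. Adding all the inequalities (3.2), with weights $\alpha_j$, to (3.3) gives

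$$\tfrac12\|p-u^*\|^2+\sum_j\alpha_jf_j(y^+)\le\Phi-\gamma f_i(v)-\tfrac15\|e\|^2.$$

By (2.1) and (2.2), $f_i(y^+)\le2f_i(v)+\tau^2\|e\|^2$. Raising $\alpha_i$ by $\gamma/2$ therefore adds at most $\gamma f_i(v)+\frac3{20}\|e\|^2$, so $\Phi$ does not increase. If $\alpha_i$ is not raised, then $\gamma f_i(v)\ge\tau\overline\alpha\,\varepsilon^2/2=\Delta$. □

**Theorem 3.3.** *Assume (C1)–(C3). There is an absolute constant $C$ such that, for all $N\ge1$ and $\rho\ge0$, a deterministic $\rho$-method reaches residual $\varepsilon$ in at most*

$$CN^2\sqrt{\ln\kappa}\;\kappa\Big(1+\frac R{\varepsilon+\rho}\Big)$$

*rounds.*

*Proof.* If $\rho<2\varepsilon\lambda$, the claim follows from (3.1). If $\rho>R$, replace $\rho$ by $R$, noting that $2\lambda\le\kappa$. We may therefore use Algorithm 1.

Consider a cycle with $\|\bar u-u^*\|\le R$. At its start, $\Phi\le\frac12\|\bar u-u^*\|^2+\rho^2/32$. Suppose that it ends after $B$ executions of Step 4 that leave the weights unchanged. By Lemma 3.2,

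$$\begin{aligned}\Big\|\frac{\bar u+p}2-u^*\Big\|^2&=\tfrac12\|\bar u-u^*\|^2+\tfrac12\|p-u^*\|^2-\tfrac14\|p-\bar u\|^2\\&\le\|\bar u-u^*\|^2-\frac{\rho^2}{32}-B\Delta.\end{aligned}$$

Thus $\|\bar u-u^*\|\le R$ always holds, and there are at most $33R^2/\rho^2$ cycles. Including the last cycle, Step 4 leaves the weights unchanged at most

$$2R^2/\Delta=20N\lambda R^2/(\varepsilon\rho)$$

times.

Every other execution of Step 4 multiplies a weight by $1+\sigma/2\ge\exp(\tau/2)$. Since $\frac32\overline\alpha/\underline\alpha\le\kappa^4$, this happens at most $8N\lambda^2/\tau=8N\lambda\rho/\varepsilon$ times per cycle. Each cycle has at most one pass that does not reach Step 4. Hence the algorithm stops after at most $317N\lambda R^2/(\varepsilon\rho)$ passes. At termination, $\operatorname{res}(v)=\|G_i(v)\|\le\varepsilon$. □

### The lower bound

Fix integers $m\ge1$ and $L\ge0$ and a number $\varrho\ge0$. For $0\le l\le L$, put

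$$m_l=2^lm,\quad \Lambda_l=2000\cdot2^{l/6},\quad n=m_L,\quad D=10n,\quad \eta=D^{-1/2},\quad a=50\sqrt m.$$

The number

$$\beta=\frac{\Lambda_l^3}{a\sqrt{m_l}}=\frac{1.6\cdot10^8}{m}$$

does not depend on $l$. We assume that

$$\beta\le1,\qquad\text{and}\qquad 20\beta(\varrho+5)\le1\ \text{ if } L\ge1. \tag{3.4}$$

The constants have not been optimized.

We work in $E=\mathbb R^D\times\mathbb R$, with points $\xi=(x,w)$. Let $E_t=\{(x,w):x_j=0\text{ for }j>t\}$. Call $\xi$ *$t$-short* if $|x_j|\le\eta$ for all $j>t$. A *profile* is a vector $\phi\in\mathbb R^D$ with

$$1=\phi_1=\dots=\phi_{6n}\ge\phi_{6n+1}\ge\dots\ge\phi_D\ge0.$$

Let $K=\{a\phi+e:\phi\text{ is a profile},\ \|e\|_\infty\le\eta\}$, and define

$$h(x,w)=\chi(\operatorname{dist}(x,K))+\chi\Big(\big\|\big((x_j-x_{j+1}-2\eta)_+\big)_{j<D}\big\|\Big)+\chi(4|w|).$$

The function $h$ is convex and $16$-smooth, and $\|\nabla h\|\le5$.

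At level $l$, divide the indices into blocks $B_{l,k}=\{(k-1)m_l+1,\dots,km_l\}$, and put

$$b_{l,k}(x)=\frac{\Lambda_l}{am_l}\sum_{j\in B_{l,k}}x_j,\qquad \hat b_{l,k}(x)=\frac{\Lambda_l}{am_l}\sum_{j\in B_{l,k}}(x_j-\eta)_+.$$

Both functions are Lipschitz with constant $\beta/\Lambda_l^2$. For $0\le l<L$ and $1\le k\le D/m_l-6$, define the convex functions

$$\psi^\pm_{l,k}=\Lambda_l(b_{l,k}-b_{l,k+1}-16)+\Big(\hat b_{l,k+2}-4\pm\frac w2\Big)_++\Big(\hat b_{l,k+6}-9\mp\frac w2\Big)_+ .$$

We call the last two terms the first and second *gates*. A gate is *open* if its argument is positive, and *closed* if it is negative. The derivative in $w$ is zero when both gates are open or both are closed. It equals $\pm\frac12$ when the first is open and the second is closed.

For $r\in\{0,\dots,6\}$, set

$$\pi^\pm_{l,r}=\sum_{k\equiv r\ (\mathrm{mod}\ 7)}(\psi^\pm_{l,k})_+,\qquad \tilde\pi^\pm_{l,r}(\xi)=\min_{\xi'\in E}\big\{\pi^\pm_{l,r}(\xi')+\omega(\xi-\xi')\big\},$$

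where $\omega(x,w)=\beta^2\chi(\|x\|/\beta)+\chi(|w|)$. The function $\omega$ is coercive and is the Moreau envelope of $\beta\|x\|+|w|$. Hence the minimum is attained, and $\tilde\pi^\pm_{l,r}$ is convex and $1$-smooth. At any minimizer $\xi'$,

$$\nabla\tilde\pi^\pm_{l,r}(\xi)=\nabla\omega(\xi-\xi')\in\partial\pi^\pm_{l,r}(\xi'). \tag{3.5}$$

In particular, this gradient has the form $(X,s)$ with $\|X\|\le\beta$ and $|s|\le1$.

Our family $\mathcal F$ consists of the $14L+2$ functions

$$\varphi^\pm=\chi(h\pm2w),\qquad \varphi^\pm_{l,r}=h+\tilde\pi^\pm_{l,r}.$$

They are nonnegative, convex, $7$-Lipschitz and $65$-smooth. They all vanish at $\xi^*=(a,\dots,a,0)$, because $h(\xi^*)=0$ and $\psi^\pm_{l,k}(\xi^*)\le-14\Lambda_l$.

We first show that, when $h$ is small, some level detects a drop a few blocks before the profile becomes negligible.

**Lemma 3.4.** *Let $6n\le t\le8n$, and let $\xi=(x,w)$ be $t$-short with $h(\xi)<5/2$. Then $|w|<1$, and there is a profile $\phi$ with $\|x-a\phi\|\le4$. The numbers $\mu_{l,k}=b_{l,k}(a\phi)\in[0,\Lambda_l]$ are nonincreasing in $k$ and have the following properties.*

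*(i) If $\|x'-x\|\le1$, then $b_{l,k}(x')$ and $\hat b_{l,k}(x')$ differ from $\mu_{l,k}$ by at most $1$. In particular, $\mu_{l,k}\le1$ if all indices of $B_{l,k}$ exceed $t$.*

*(ii) There are $0\le l<L$ and $1\le k\le D/m_l-6$ such that*

$$\mu_{l,k}-\mu_{l,k+1}>18,\qquad \mu_{l,k+2}>6\ge\mu_{l,k+6}. \tag{3.6}$$

*Proof.* Each of the three arguments of $\chi$ in $h(\xi)$ is less than $3$. This gives $|w|<1$ and, since $\eta\sqrt D=1$, the profile $\phi$.

If $\|x'-x\|\le1$, then both $x'$ and $((x'_j-\eta)_+)_j$ lie within distance $6$ of $a\phi$. As $6\beta/\Lambda_l^2\le1$, the first part of (i) follows. For the second part, note that $\hat b_{l,k}(x)=0$ on such a block.

For (ii), let $k_l$ be the largest $k$ with $\mu_{l,k}>6$, and put

$$t_l=k_lm_l,\qquad p_l=\phi_{t_l-2m_l}\qquad(0\le l\le L).$$

By (i) and the definition of a profile, $6n\le t_l\le8n$. In particular, $p_L=1$.

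We first bound $p_0$. The second term of $h$ gives

$$x_{t_0-2m}-x_{t_0+m}\le6m\eta+3\sqrt{3m}\le5\sqrt{3m}.$$

Hence $a(p_0-\phi_{t_0+m})\le5\sqrt{3m}+4\sqrt2\le15\sqrt m$. Since $\phi_{t_0+m}\le6/\Lambda_0$, we obtain $p_0\le0.303$.

Now let $l<L$. The last block of level $l+1$ that ends at or before $t_l$ consists of two blocks of level $l$. On each of them, the mean of $\phi$ exceeds $6/\Lambda_l>6/\Lambda_{l+1}$. Thus $t_{l+1}\ge t_l-m_l$, that is,

$$t_{l+1}-2m_{l+1}\ge t_l-5m_l.$$

The four indices $k=k_l-5,\dots,k_l-2$ lie in $[1,D/m_l-6]$ and satisfy the second condition in (3.6). If (ii) were false, we would therefore have

$$p_{l+1}\le\phi_{t_l-5m_l}\le\frac{\mu_{l,k_l-5}}{\Lambda_l}\le\frac{\mu_{l,k_l-1}+72}{\Lambda_l}\le p_l+\frac{72}{\Lambda_l}$$

for every $l<L$. Since $\sum_{l\ge0}72/\Lambda_l<1/3$, this contradicts $p_L=1$. □

For $L=0$, the lemma says that $h\ge5/2$ at every $8n$-short point.

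**Lemma 3.5.** *In the setting of Lemma 3.4, write $\nabla\tilde\pi^\pm_{l,r}(\xi)=(X,s)$.*

*(i) If $X_j\ne0$ for some $j>t$, then $s=0$.*

*(ii) If $(l,k)$ satisfies (3.6) and $k\equiv r\pmod 7$, then $s=\pm\frac12$, with the sign of the superscript.*

*Proof.* We omit $l$, $r$ and the superscript. Let

$$W=\{(x',w'):\|x'-x\|\le1,\ |w'-w|\le1\}.$$

On $W$ we have $|w'|\le2$. By Lemma 3.4(i), the following hold at every point of $W$.

- The first gate of $\psi_k$ is closed if $\mu_{k+2}\le1$, and open if $\mu_{k+2}>6$.
- The second gate is closed if $\mu_{k+6}\le6$, and open if $\mu_{k+6}\ge12$.
- Each gate is at most $\Lambda$. Hence $\psi_k\ge0$ implies $\mu_k-\mu_{k+1}\ge12$, while $\mu_k-\mu_{k+1}>18$ implies $\psi_k>0$.

Call an index $k\equiv r$ *active* if $\psi_k\ge0$. Every subgradient of $\pi$ is a sum, over the active indices, of subgradients of $\psi_k$ with coefficients in $[0,1]$. The coefficient is $1$ if $\psi_k>0$.

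There are at most $\Lambda/12$ active indices, and each $\psi_k$ is $(4\beta/\Lambda)$-Lipschitz in $x$. So the $x$-part of a subgradient has norm at most $\beta/3$.

If an active index $k$ is followed by another active index, then $\mu_{k+2}\ge\mu_{k+6}\ge12$, and both gates of $\psi_k$ are open. Thus *only the last active index can contribute to the $w$-part*. That part therefore has absolute value at most $\frac12$.

Minimize $\pi(\xi')+\omega(\xi-\xi')$ over $\xi'=(x',w')\in W$. If $\|x'-x\|=1$, then moving $x'$ towards $x$ decreases the second term at rate $\beta$ and increases the first at rate at most $\beta/3$. If $|w'-w|=1$, the corresponding rates are $1$ and $\frac12$. So a minimizer $\xi'$ is interior, and by convexity it is a global minimizer. By (3.5), $(X,s)\in\partial\pi(\xi')$, and $X$ is a nonnegative multiple of $x-x'$.

(i) The blocks $B_k,B_{k+1},B_{k+2},B_{k+6}$, for $k\equiv r$, are pairwise disjoint. The index $j$ lies in one of them, with $k$ active at $\xi'$. If it lay in a block of a gate, then $X_j>0$ and $x'_j\ge\eta$. This would give $x_j>\eta$, although $\xi$ is $t$-short.

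Hence $j\in B_k\cup B_{k+1}$, and $\mu_{k'}\le1$ for all $k'\ge k+2$. Thus $k$ is the last active index and both its gates are closed. Therefore $s=0$.

(ii) Here $\psi_k(\xi')>0$, its first gate is open and its second gate is closed. No later index is active, because $\mu_{k+6}\le6$. Therefore $s=\pm\frac12$. □

The next lemma shows that a round reveals at most one new coordinate.

**Lemma 3.6.** *Let $6n\le t\le8n$, let $\xi$ be $t$-short, and let $d\in E$ satisfy $\|d\|\le\varrho$. Then $\max_{\varphi\in\mathcal F}\|\nabla\varphi(\xi)\|\ge\frac12$. Moreover, every $\varphi\in\mathcal F$ that maximizes $\|\nabla\varphi(\xi)+d\|$ satisfies $\nabla\varphi(\xi)\in E_{t+1}$.*

*Proof.* Replacing the entries of a profile after index $t$ by zeros gives a profile. It follows that $P_Kx$ agrees with $x$ after index $t$. Also, $(x_j-x_{j+1}-2\eta)_+=0$ for $j>t$. Hence $\nabla h(\xi)$ and $\nabla\varphi^\pm(\xi)$ belong to $E_{t+1}$.

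Put $e=(e',e'')=\nabla h(\xi)+d$, so that $\|e\|\le\varrho+5$. If $L\ge1$, then (3.4) gives

$$\|e'\|^2-\tfrac1{10}\le\|e'+X\|^2\le\|e'\|^2+\tfrac19\qquad\text{whenever }\|X\|\le\beta. \tag{3.7}$$

Call $\|\nabla\varphi(\xi)+d\|^2$ the *score* of $\varphi$.

*Case 1: $h(\xi)\ge5/2$.* Since $h\ge4|w|-\frac12$, we have $h\pm2w\ge\frac h2-\frac14\ge1$ at $\xi$. Thus

$$\nabla\varphi^\pm(\xi)=\nabla h(\xi)+(0,\pm2).$$

One of these two gradients has norm at least $2$, and one of the two scores equals $\|e'\|^2+(|e''|+2)^2$. By (3.7), each $\varphi^\pm_{l,r}$ has score at most $\|e'\|^2+\frac19+(|e''|+1)^2$. So only $\varphi^+$ and $\varphi^-$ can be maximizers.

*Case 2: $h(\xi)<5/2$.* By Lemmas 3.4(ii) and 3.5(ii), there are $l$ and $r$ with

$$\nabla\varphi^\pm_{l,r}(\xi)=\nabla h(\xi)+\big(X^\pm,\pm\tfrac12\big),\qquad\|X^\pm\|\le\beta.$$

One of these two gradients has norm at least $\frac12$. By (3.7), one of the two scores is at least $\|e\|^2+\frac14-\frac1{10}=\|e\|^2+\frac3{20}$.

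By Lemma 3.5(i), a gradient outside $E_{t+1}$ has the form $\nabla h(\xi)+(X,0)$ with $\|X\|\le\beta$. Its score is at most $\|e\|^2+\frac19$, so it is not maximal. □

**Theorem 3.7.** *Assume (C1)–(C3). There is an absolute constant $c>0$ such that, for all $N\ge3$ and $\rho\ge0$,*

$$T_N(R,\varepsilon,\rho)\ge\left\lfloor c\,\kappa\min\Big\{2^{N/28},\,1+\frac R{\varepsilon+\rho}\Big\}\right\rfloor .$$

*The bound remains valid if every round returns the data of all maximizing indices.*

*Proof.* Put $\varrho=\rho/(4\varepsilon)$ and $S=\kappa/41600$. Suppose that $m$ and $L$ satisfy (3.4) and

$$14L+3\le N,\qquad 2^{L/2}m\le S. \tag{3.8}$$

In Steps 1 and 2 we show that $Q=2n$ rounds do not suffice. In Step 3 we choose $m$ and $L$.

**Step 1.** *The random problem.*

Fix a subspace of $H$ of large finite dimension $M$, and let $U$ be a uniformly random linear isometry of $E$ into it. Put $R_0=\|\xi^*\|\le160\cdot2^{L/2}m$. Let $\hat f_1,\dots,\hat f_N$ consist of the functions $\varphi\circ U^*$, $\varphi\in\mathcal F$, and one or more copies of the radial function $\frac12(\|v\|-R_0)_+^2$. Define

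$$f_i(v)=\frac{(260\varepsilon)^2}{65}\,\hat f_i\Big(\frac v{260\varepsilon}\Big).$$

These functions are convex and $1$-smooth. By Lemma 2.2, they are the envelopes of functions $g_i$ satisfying (C1). Their common minimizer $260\varepsilon U\xi^*$ satisfies (C2) by (3.8). With $\hat v=v/(260\varepsilon)$, we have

$$G_i(v)=4\varepsilon\nabla\hat f_i(\hat v),\qquad g_i(z^i(v))=f_i(v)-\tfrac12\|G_i(v)\|^2.$$

A round thus amounts to returning $\hat f_i(\hat v)$ and $\nabla\hat f_i(\hat v)$ for the maximizers of $\|\nabla\hat f_i(\hat v)+\hat d\|$. Here $\hat d=(u-v)/(4\varepsilon)$ has norm at most $\varrho$. Among the functions from $\mathcal F$, this is the comparison of Lemma 3.6 with $\xi=U^*\hat v$ and $d=U^*\hat d$.

Put $R_1=R_0+2\varrho+7$. If $\|\hat v\|>R_1$, then only the radial functions are maximizers, and $\operatorname{res}(v)>\varepsilon$.

**Step 2.** *Every method fails after $Q=2n$ rounds.*

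Fix the seed of a $\rho$-method. We may assume that it uses exactly $Q$ rounds. The set of maximizers may itself depend on undiscovered coordinates, so we treat all possible sets at once.

For each sequence $\mathcal I=(I_1,\dots,I_Q)$ of nonempty subsets of $\{1,\dots,N\}$, define a fictitious run as follows. Round $q$ reports the set $I_q$. For a radial function it reports the true data. For a function $\varphi\circ U^*$ it reports the value and gradient of

$$\varphi^{E_{6n+q}}\circ P_{E_{6n+q}}\circ U^*.$$

If the method is undefined on a fictitious history, let it use the origin from then on. Denote the rescaled evaluation points by $\hat v^{\mathcal I}_1,\dots,\hat v^{\mathcal I}_Q$, and the rescaled output by $\hat v^{\mathcal I}_{Q+1}$.

The point $\hat v_q^{\mathcal I}$ depends on $U$ only through its restriction to $E_{6n+q-1}$. Given this restriction, the image of the $j$-th coordinate vector, for $6n+q\le j\le D$, is uniform on the unit sphere of a subspace of dimension at least $M-D$. By Markov's inequality,

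$$\mathbb P\Big(\|\hat v^{\mathcal I}_q\|\le R_1\ \text{ and }\ |(U^*\hat v^{\mathcal I}_q)_j|>\eta\Big)\le\frac{R_1^2}{\eta^2(M-D)}.$$

There are at most $2^{NQ}(Q+1)D$ triples $(\mathcal I,q,j)$. So, for a sufficiently large $M$ independent of the seed, the following event has probability at least $3/4$: for all $\mathcal I$ and $q$, either $\|\hat v_q^{\mathcal I}\|>R_1$ or $U^*\hat v_q^{\mathcal I}$ is $(6n+q-1)$-short.

On this event, let $\mathcal I$ be the sequence of maximizer sets of the true run. We claim that the true run coincides with the fictitious run for $\mathcal I$. Suppose that they agree before round $q$, so that they make the same query.

- If $\|\hat v_q^{\mathcal I}\|>R_1$, only radial functions are reported, and the answers agree.
- Otherwise, by Lemma 3.6, every reported member of $\mathcal F$ has its gradient in $E_{6n+q}$. The answers then agree by Lemma 2.3.

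This proves the claim. Hence the rescaled output $\hat v$ either has norm greater than $R_1$, or $U^*\hat v$ is $8n$-short. In the second case, Lemma 3.6 gives $\operatorname{res}(v)\ge2\varepsilon$. The method fails in both cases.

Averaging over the seed, we find one isometry $U$ for which the method fails with probability at least $3/4$. Therefore $T_N(R,\varepsilon,\rho)>2^{L+1}m$.

**Step 3.** *Choice of the parameters.*

If $S<2\cdot10^8$, the asserted bound is zero for small enough $c$. Otherwise put $m_*=\lceil3.2\cdot10^9(\varrho+5)\rceil$. Let $L\ge0$ be the largest integer with

$$14L+3\le N\qquad\text{and}\qquad 2^{L/2}\le\max\{1,S/m_*\},$$

and let $m=\lfloor2^{-L/2}S\rfloor$. If $L=0$, then $m\ge2\cdot10^8$. If $L\ge1$, then $m\ge m_*$. So (3.4) and (3.8) hold. By the maximality of $L$,

$$T_N(R,\varepsilon,\rho)>2^{L+1}m\ge2^{L/2}S\ge\frac S{\sqrt2}\min\Big\{2^{(N-3)/28},\,\max\{1,S/m_*\}\Big\}.$$

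Since $S/m_*$ is at least an absolute constant times $R/(\varepsilon+\rho)$, the theorem follows. □

## 4. Examples

**Example 4.1.** The selection in (1.2) is a round with query $(v_n,\,v_n+(u_n-v_n)/\delta)$, and the rest of the iteration uses only the selected candidate. Suppose that the inertial term is shortened, when necessary, to length $\delta\rho$. The coefficients remain bounded, so the convergence theorem of [4] still applies.

The resulting scheme is a $\rho$-method. Theorem 3.7 therefore holds for it with any memory $s$, any adaptive choice of the coefficients, and any replacement of the hybrid step that uses only the selected candidates.

Without inertia, $u_{n+1}\in C_n$ implies $\|u_{n+1}-u_n\|\ge\operatorname{res}(u_n)$. The proof of [4, Theorem 3.5] gives $\sum_n\|u_{n+1}-u_n\|^2\le R^2$. Hence (1.2) reaches residual $\varepsilon$ within $\kappa^2+1$ rounds. If $N\ge28\log_2(1+\kappa)$, then PMiCA *without* inertia is optimal, up to a constant factor, among all methods with $\rho=O(\varepsilon)$.

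**Example 4.2.** Let $N=\lceil28\log_2(1+\kappa)\rceil$ and let $\kappa\to\infty$. Table 1 lists the bounds that follow from (1.3) and (3.1).

**Table 1.** Number of rounds, up to constant factors.

| Displacement $\rho$ | Lower bound | Upper bound |
|---|---|---|
| $0\le\rho\le\varepsilon$ | $\kappa^2$ | $\kappa^2$ |
| $\rho=\varepsilon\kappa^\vartheta$, $0<\vartheta<1$ | $\kappa^{2-\vartheta}$ | $\kappa^{2-\vartheta}(\ln\kappa)^{5/2}$ |
| $\rho\ge R$ | $\kappa$ | $\kappa(\ln\kappa)^{5/2}$ |

Thus every exponent between $1$ and $2$ is the optimal one for some size of displacement.

The extrapolation in Algorithm 1 is itself a multi-step inertial rule. If $u_0,u_1,\dots$ are the successive values of $u$ in a cycle, then

$$v_n=u_n-\sum_{k=0}^{n-1}(1-\tau)^{k+2}(u_{n-k}-u_{n-k-1}).$$

The coefficients are negative and decay geometrically, much like those used in the experiments of [4]. Here the effective memory $1/\tau$ grows with $\rho/\varepsilon$.

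## 5. Conclusions

For common minimization with a suitable logarithmic number of functions and $\rho\le R$, the complexity of the selection rule of PMiCA is $R^2/(\varepsilon(\varepsilon+\rho))$ up to logarithmic factors. For $\rho=O(\varepsilon)$, it is of order exactly $R^2/\varepsilon^2$.

The lower bound requires high dimension, a fixed common stepsize and a uniform bound on the displacement. It does not cover stepsizes that depend on the index $i$, and for a method that occasionally uses displacements of order $R$ it gives only $\Omega(R/\varepsilon)$. For fixed $N\ge3$, the two bounds in (1.3) agree up to a factor $O(\sqrt{\ln\kappa})$ when $\rho\ge R$. They do not determine the complexity for fixed $N$ and small $\rho$.
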